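\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Short Error Analysis of the Graph Laplacian Regularized Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Yang, Dong and Toni for least
squares with a graph Laplacian penalty. The proof consists of one inner product
with the normal equation and one chi-square tail bound. It keeps the constants
of their bound and uses none of their lemmas. Read literally, their theorem is
false, and two conditions that enter only through their proof must be stated:
their assumption on the mean of the error, and a relation between the
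regularization parameter and the scale of the coefficient matrix. We show by
examples that neither can be dropped. Under their assumption, our result gives
their theorem, with its original threshold, for every coefficient matrix for
which the noise estimate in their proof is true. For all other scales it gives
the same bound with a corrected threshold.
\end{abstract}

\section{Introduction}
We study the recovery of a design matrix $\Theta^*\in\mathbb R^{m\times k}$ from
observations $Y=\Theta^*X+\Omega$. The coefficient matrix
$X\in\mathbb R^{k\times n}$ is known, $\Omega$ is Gaussian noise of variance
$\sigma^2$, and the rows of $\Theta^*$ are indexed by the vertices of a graph
with Laplacian $L$. The main theorem of Yang, Dong and Toni
\cite[Theorem~1]{YDT} concerns the Laplacian regularized estimator $\hat\Theta$.
It assumes that the loss is strongly convex with constant $\kappa$, that the
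error has rank at most $r$, and that the regularization parameter satisfies
\[
 \alpha\ \ge\ \alpha_0:=8\sigma\sqrt D\,\frac{\sqrt{m+k}}{mn}
 \qquad\text{for some }D\ge2. \tag{1}
\]
It asserts that, with high probability,
\[
 \|\hat\Theta-\Theta^*\|_F\ \le\
 B:=\frac{\alpha(\sqrt r+2\|L\Theta^*\|_F)}{\kappa+\alpha\lambda_2}, \tag{2}
\]
where $\lambda_2$ is the second smallest eigenvalue of $L$.

The proof in \cite{YDT} has two further inputs. One is their Assumption~1, that
the mean of the error over the vertices is a small part of the error. The other
is a noise estimate, their Lemma~2, which can hold only if
$\|X\|_\op\le\sqrt{32}/m$. The statement is false if either input is omitted, so
we prove it with both made explicit.

Our contributions are the following:
\begin{itemize}
\item we prove (2), with its exact constants, in a few lines and without
nuclear norm duality or any bound on the spectrum of a random matrix;
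\item we recover the threshold (1) whenever $\|X\|_\op\le\sqrt{32}/m$, and give
a valid threshold for every scale of $X$;
\item we obtain from the same computation the ridge bound of \cite{YDT} and a
bound that needs no assumption on the mean of the error;
\item we give counterexamples to the literal statement.
\end{itemize}
Section~2 discusses earlier work and Section~3 sets up the estimator. Section~4
states the results and Section~5 proves the main theorem. Section~6 contains the
counterexamples and Section~7 concludes.

\medskip\noindent\textbf{Notations:}
We write $\langle A,A'\rangle=\tr(A^TA')$ and $\|A\|_F^2=\langle A,A\rangle$.
The largest singular value of $A$ is $\|A\|_\op$. The all-ones vector in
$\mathbb R^m$ is $\mathbf 1$.

\section{Related work}
The only earlier argument for (2) that we know is that of \cite{YDT}, which
follows the framework of Negahban et al.\ \cite{NRWY}. It compares the objective
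at $\hat\Theta$ and at $\Theta^*$, expands both terms, and bounds the noise by
nuclear norm duality and a random matrix estimate attributed to Rohde and
Tsybakov \cite{RT}. It then diagonalizes $L$ and discards the contribution of
the constant eigenvector. That contribution has the unfavourable sign, so this
step (their Lemma~1) is only an approximation.

Analyzing a quadratic penalty through its normal equation is a standard idea,
familiar from ridge regression \cite{HK}. The work closest in method to ours is
that of Chen and Liu \cite{CL} on denoising. They show that the Laplacian
penalty leaves the constant mode untouched, that it damps the noise in the other
modes at a rate governed by $\lambda_2$, and that complete graphs give equality.
We use the same splitting and the same test graphs. Li, Levina and Zhu
\cite{LLZ} bound the bias of a related estimator through the Laplacian of the
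true signal. Tyagi \cite{T} derives high probability bounds of a different form
from the normal equation, for measurements that vary with the vertex.

Our simplification comes from two observations. The normal equation has twice
the curvature that the comparison of objective values provides, and this factor
pays for the discarded mode. Also, the error has full rank almost surely, so the
Frobenius norm of the noise is all that has to be controlled.

\section{Graph Laplacian regularized estimator}
This section recalls the facts about graphs that we need and defines the
estimator.

\subsection{Graph Laplacian and graph signal}
Let $W$ be the symmetric, nonnegative weight matrix of a graph on $m\ge2$
vertices. The Laplacian $L=\mathrm{diag}(W\mathbf 1)-W$ is positive
semidefinite, with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_m$
and $L\mathbf 1=0$. The orthogonal projection $P=\mathbf 1\mathbf 1^T/m$
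replaces a graph signal by its mean. By the spectral theorem,
\[
 LP=PL=0,\qquad
 \langle LA,A\rangle\ge\lambda_2\|A\|_F^2\quad\text{whenever }PA=0. \tag{3}
\]

\subsection{The estimation problem}
We observe $Y=\Theta^*X+\Omega$, where $n\ge k$ and
$\Omega\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,\sigma^2)$
entries with $\sigma>0$. We treat $X$ as fixed. If it is random and independent
of $\Omega$, the results apply conditionally on $X$. For $\alpha>0$, the
estimator is
\[
 \hat\Theta=\arg\min_{\Theta\in\mathbb R^{m\times k}}\
 \frac1{2n}\|Y-\Theta X\|_F^2+\alpha\tr(\Theta^TL\Theta). \tag{4}
\]
Replacing $L$ by $I_m$ gives the ridge estimator.

\section{Estimation error analysis}
We first write down the equation satisfied by the error, then the curvature
hypothesis, and then the results.

\subsection{Key notations}
Put
\[
 \Delta=\hat\Theta-\Theta^*,\qquad C=\Delta-P\Delta,\qquad
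 S=\tfrac1nXX^T,\qquad G=\tfrac1n\Omega X^T.
\]
Thus $C$ is the centered error and $-G$ is the gradient of the loss at
$\Theta^*$. The gradient of the objective in (4) is
$\frac1n(\Theta X-Y)X^T+2\alpha L\Theta$. It vanishes at $\hat\Theta$, which
gives the normal equation
\[
 \Delta S+2\alpha L\Delta=G-2\alpha L\Theta^*. \tag{5}
\]

\subsection{Strong convexity}
The strong convexity hypothesis of \cite[(9)--(10)]{YDT} is that
$\frac1{2n}\|AX\|_F^2\ge\kappa\|A\|_F^2$ for perturbations $A$ near zero, with
$\kappa>0$. By homogeneity it is equivalent to
\[
 \langle AS,A\rangle\ge2\kappa\|A\|_F^2
 \qquad\text{for all }A\in\mathbb R^{m\times k}. \tag{6}
\]

\subsection{Main results}
In our notation, Assumption~1 of \cite{YDT} reads
$\|\Delta\|_F^2\gg\|P\Delta\|_F^2$. We need only a factor of two.

\begin{assumption}
$\|\Delta\|_F^2\ge2\|P\Delta\|_F^2$. Equivalently, by Pythagoras,
$\|\Delta\|_F\le\sqrt2\,\|C\|_F$.
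\end{assumption}

\begin{theorem}
Suppose that (6) holds.
\begin{enumerate}
\item[(i)] Let $D\ge2$ and
\[
 \alpha\ \ge\ \frac{\sigma\|X\|_\op\sqrt{2D(m+k)}}{n}. \tag{7}
\]
(This follows from (1) when $\|X\|_\op\le\sqrt{32}/m$.) Then, with probability
at least $1-e^{-(D-1/2)(m+k)}$, the following is true: if $\rank\Delta\le r$ and
Assumption~1 holds, then
\[
 \|\hat\Theta-\Theta^*\|_F\le
 \frac{\alpha(\sqrt r+2\|L\Theta^*\|_F)}{\kappa+\alpha\lambda_2}.
\]
\item[(ii)] The same implication holds, without (7), for every realization of
the noise with $\|G\|_\op\le\alpha$.
\end{enumerate}
\end{theorem}

The proof is in Section~5. The following remarks compare the statement with that
of \cite{YDT}.
\begin{enumerate}
\item[$(a)$] Lemma~2 of \cite{YDT} asserts that
\[
 \mathbb P(\|G\|_\op>\alpha_0)\le2e^{-(D-\log5)(m+k)}
 \qquad\text{for all }D\ge2. \tag{8}
\]
Appendix~B shows that (8) forces $\|X\|_\op\le\sqrt{32}/m$. So part (i) gives
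(2) under the original threshold (1) in every case where that lemma is true,
with a smaller failure probability. When $\|X\|_\op$ is of order $\sqrt n$, the
threshold (7) is of order $\sigma\sqrt{D(m+k)/n}$.
\item[$(b)$] Part (ii) is the deterministic form of the theorem described in
remark $(a)$ of \cite[Section~4.3]{YDT}. That paper writes $\|G\|_\infty$, both
there and in (8), and its list of notations defines this as the largest absolute
entry. We read it as the operator norm, because it is used as the dual of the
nuclear norm. With the entrywise norm, part (ii) is false (Section~6).
\end{enumerate}

The same argument handles the ridge estimator \cite[Corollary~1]{YDT}, and shows
what remains true without Assumption~1. Both corollaries are proved in
Appendix~A. In them we assume (6) and (7) with $D\ge2$, take $r\ge\rank\Delta$,
and write $\varepsilon=e^{-(D-1/2)(m+k)}$. Neither uses Assumption~1.

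\begin{corollary}
With probability at least $1-\varepsilon$, the error of the ridge estimator
satisfies $\|\Delta\|_F\le\alpha(\sqrt r+2\|\Theta^*\|_F)/(\kappa+\alpha)$.
\end{corollary}

\begin{corollary}
For $t>0$, with probability at least $1-\varepsilon-e^{-t}$, the error of the
estimator (4) satisfies
\[
 \|\Delta\|_F^2\le\frac{B^2}{2}+\frac{\sigma^2\|X\|_\op^2(k+t)}{\kappa^2n^2}.
\]
If $\alpha\lambda_2\le(\sqrt2-1)\kappa$, then (2) itself holds with probability
at least $1-\varepsilon$.
\end{corollary}

\section{Proofs}
We state one lemma, deduce the theorem, and then prove the lemma.

\subsection{A lemma on the noise}
\begin{lemma}
Under (6) and (7), $\|G\|_F\le\alpha\sqrt{2\rank\Delta}$ with probability at
least $1-e^{-(D-1/2)(m+k)}$.
\end{lemma}

\subsection{Proof of Theorem 1}
For (i), work on the event of Lemma~1, where Cauchy--Schwarz gives
$\langle G,C\rangle\le\alpha\sqrt{2r}\,\|C\|_F$. Take the inner product of (5)
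with $C$. The part $P\Delta$ of $\Delta$ drops out, because $PC=0$ and $LP=0$.
By (3) and (6),
\begin{align*}
 2(\kappa+\alpha\lambda_2)\|C\|_F^2
 &\le\langle CS+2\alpha LC,\,C\rangle
 =\langle G-2\alpha L\Theta^*,\,C\rangle\\
 &\le\sqrt2\,\alpha\bigl(\sqrt r+2\|L\Theta^*\|_F\bigr)\|C\|_F. \tag{9}
\end{align*}
Hence $\sqrt2\,\|C\|_F\le B$, and Assumption~1 gives $\|\Delta\|_F\le B$.

For (ii), let $\Pi$ be the orthogonal projection onto the row space of $\Delta$.
Then $C=C\Pi$ and $\|G\Pi\|_F\le\|G\|_\op\|\Pi\|_F\le\alpha\sqrt r$. So
$\langle G,C\rangle=\langle G\Pi,C\rangle\le\alpha\sqrt r\,\|C\|_F$, and (9)
holds again. \qed

\subsection{Proof of Lemma 1}
The rows of $G$ are independent $\mathcal N(0,\sigma^2S/n)$ vectors and $S$ is
positive definite, so $G$ has a density. The map $A\mapsto AS+2\alpha LA$ is
positive definite, hence invertible, so by (5) $\Delta$ has a density too.
Therefore $\rank\Delta=q:=\min(m,k)$ almost surely.

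Let the columns of $V\in\mathbb R^{n\times k}$ be an orthonormal basis of the
row space of $X$. Then $nG=(\Omega V)(XV)^T$, so
$\|G\|_F^2\le\sigma^2\|X\|_\op^2Z/n^2$, where $Z=\|\Omega V\|_F^2/\sigma^2$ is
chi-square with $mk$ degrees of freedom. Since $\mathbb Ee^{Z/4}=2^{mk/2}$ and
$mk\le q(m+k)$, Markov's inequality gives
\[
 \mathbb P\bigl(Z>4Dq(m+k)\bigr)\le2^{mk/2}e^{-Dq(m+k)}\le e^{-(D-1/2)(m+k)}.
\]
Outside this event, (7) yields $\|G\|_F^2\le2q\alpha^2$. \qed

\section{Validation on an exactly solvable model}
We now show that the two explicit conditions in Theorem~1 cannot be omitted.
Take $k=r=1$, $n=2m$, $\sigma^2=2$ and $\Theta^*=0$, and let $X$ be a row of
independent random signs. Then $S=1$, condition (6) holds with $\kappa=1/2$, and
$G\sim\mathcal N(0,I_m/m)$. Use the complete graph with equal weights, so that
$L=\lambda_2(I_m-P)$. From (5) and (2),
\[
 \Delta=PG+\frac{G-PG}{1+2\alpha\lambda_2},\qquad
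 B=\frac{\alpha}{1/2+\alpha\lambda_2}<\min\Bigl(2\alpha,\frac1{\lambda_2}\Bigr).
\]
In particular $\|P\Delta\|_F=|\xi|/\sqrt m$, where $\xi=\mathbf 1^TG$ is
standard normal. Fix $D$ and let $m\to\infty$.

\paragraph{The threshold must depend on the scale of $X$.}
Let $\lambda_2=1$ and $\alpha=m^{-1/4}$. Since $\alpha_0=O(m^{-3/2})$, condition
(1) holds for large $m$. In probability, $\|G\|_F\to1$, $\|\Delta\|_F\to1$ and
$\|P\Delta\|_F\to0$, whereas $B\to0$. So, with probability tending to one,
Assumption~1 holds (even with any fixed factor in place of two) and (2) fails.
Moreover, $\max_i|G_i|\le\alpha$ with probability at least
$1-2me^{-\sqrt m/2}$, so an entrywise bound on the gradient does not rescue (2).

\paragraph{No threshold can replace Assumption 1.}
Use unit weights, so that $\lambda_2=m$. With probability at least $1-m^{-1/2}$
we have $|\xi|\ge m^{-1/2}$, and then $\|\Delta\|_F\ge1/m>B$ for every
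$\alpha>0$. Multiplying $X$ and $\Omega$ by a common positive constant changes
neither $P\Delta=PGS^{-1}$ nor the inequality $B<1/\lambda_2$. The failure
therefore persists when $\|X\|_\op\le\sqrt{32}/m$.

\section{Conclusion}
The bound of Yang, Dong and Toni follows from pairing the normal equation with
the centered error and bounding one chi-square variable. The eigenvalue
$\lambda_2$ controls the centered error unconditionally. The penalty has no
effect on the mean of the error, which must either be assumed small, as in
Theorem~1, or be accounted for separately, as in Corollary~2.

\appendix
\section{Proofs of Corollaries 1 and 2}
\begin{proof}[Proof of Corollary 1]
Equation (5) and Lemma~1 use only that $L$ is symmetric and positive
semidefinite, so they hold with $L=I_m$. On the event of Lemma~1, the inner
product of (5) with $\Delta$ gives
\[
 2(\kappa+\alpha)\|\Delta\|_F^2\le
 \alpha\bigl(\sqrt{2r}+2\|\Theta^*\|_F\bigr)\|\Delta\|_F,
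\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Corollary 2]
Work on the event of Lemma~1. Inequality (9) does not use Assumption~1, so
$\|C\|_F^2\le B^2/2$. Multiplying (5) on the left by $P$ gives $P\Delta S=PG$.
By (6), with $V$ as in Section~5.3,
\[
 2\kappa\|P\Delta\|_F\le\|PG\|_F\le\|X\|_\op\|P\Omega V\|_F/n.
\]
The variable $\|P\Omega V\|_F^2/\sigma^2$ is chi-square with $k$ degrees of
freedom. It exceeds $4(k+t)$ with probability at most
$2^{k/2}e^{-k-t}\le e^{-t}$. The first claim now follows from
$\|\Delta\|_F^2=\|C\|_F^2+\|P\Delta\|_F^2$.

For the second, take the inner product of (5) with $\Delta$ and use
$\langle L\Delta,\Delta\rangle\ge0$. This gives
$\sqrt2\,\kappa\|\Delta\|_F\le\alpha(\sqrt r+2\|L\Theta^*\|_F)$, and
$\sqrt2\,\kappa\ge\kappa+\alpha\lambda_2$ by hypothesis.
\end{proof}

\section{Justification of the normalization of $X$}
We show that (8) implies $\|X\|_\op\le\sqrt{32}/m$ almost surely, whether $X$ is
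fixed or is random and independent of $\Omega$. This fact is used only for the
comparison with \cite{YDT}.

Suppose instead that $p=\mathbb P(\|X\|_\op\ge s)>0$ for some $s>\sqrt{32}/m$.
Given $X$, choose a unit vector $v$ with $\|X^Tv\|_2=\|X\|_\op$. The first entry
of $Gv$ is a centered normal variable with standard deviation
$\sigma\|X\|_\op/n$, and its absolute value is at most $\|G\|_\op$. Hence, for a
standard normal $\xi$ and $D\to\infty$,
\[
 \mathbb P(\|G\|_\op>\alpha_0)\ \ge\
 p\,\mathbb P\Bigl(|\xi|>\frac{8\sqrt{D(m+k)}}{ms}\Bigr)
 =\exp\Bigl(-\Bigl(\frac{32}{m^2s^2}+o(1)\Bigr)D(m+k)\Bigr).
\]
Since $32/(m^2s^2)<1$, this contradicts (8) for large $D$.

\end{document}
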